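\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{Theory of optimal connectivity in a large\\
competitive population with arbitrary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the two-strategy networked Minority Game of Anghel
{\em et al.} performs best at a finite, nonzero mean degree, in the
limit of many agents followed by long times. For memory $m=1$ the
model is unaltered. For $m\geq2$ the links are switched on after a
long unconnected run. With $P=2^m$, links reduce the shortfall of the
success rate from $1/2$ from at least $1/(8\sqrt P)$ to at most
$1/(3P)$. In the limit of a strongly fluctuating resource level, with
no preliminary run, we also locate the optimum for large $m$. The
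smallest fluctuation per agent is then of order $1/P$, and it requires
the doubly exponential mean degree $2^{2^m-O(m)}$.

\noindent{PACS numbers: 02.50.Le, 05.65.+b, 87.23.Ge, 89.65.Gh}
\end{abstract}

\maketitle

Whether a competing population gains from local communication is a
basic question for both multi-agent models and complex networks. In
the Minority Game (MG) \cite{challet}, a binary form of Arthur's bar
problem \cite{arthur}, agents with short memory $m$ form crowds and
waste much of the resource. Anghel {\em et al.} \cite{anghel} placed
the agents on a random network and let each copy the best predictor in
sight. They found numerically that a few links per agent reduce the
waste, while many increase it. Lo {\em et al.} \cite{lo} traced this
optimum to the segregation of agents by the Hamming distance $D$
between their two strategies, a quantity already known to correlate
with wealth \cite{manuca}. (No such optimum was found when agents
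compare strategies instead of predictors \cite{lo2}.) Their theory is
worked out for $m=1$. It assumes that the outcomes follow an Eulerian
trail \cite{euler} and that links leave the predictors' performance
unchanged.

To our knowledge the optimum has not been proved for any $m$, and its
dependence on $m$ has been unknown. The obstacle is feedback: links
change the outcomes, and the outcomes decide who is copied. Here we
treat this feedback rigorously, taking the number of agents to
infinity at fixed mean degree before the long-time limit. Theorem 1
shows that the optimum exists for every $m$, and that it reduces the
waste by a factor which grows exponentially with $m$. For $m\geq2$ it
assumes that the links are switched on after a long unconnected run.
Theorem 2 concerns the limit of a strongly fluctuating resource level.
For large $m$ it gives the minimal fluctuation to within a factor
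$\sqrt2+o(1)$, and shows that the optimal degree is $2^{2^m-O(m)}$.
The ingredients are (i) an exact formula for the predictor scores,
(ii) a comparison, valid for {\em every} sequence of outcomes, with a
population which copies the neighbor of smallest $D$, and (iii) a
log-concave stationary distribution of the strategy scores.

In the model \cite{anghel}, an odd number $N$ of agents choose between
the actions $\pm1$ at turns $t=0,1,\dots$. If $A_t$ is the sum of the
actions, the {\em minority rule} gives the outcome $o_t=-\sgn A_t$.
The history $\mu_t$ consists of the last $m$ outcomes ($\mu_0$ is
arbitrary) and takes $P=2^m$ values. Each agent holds two independent,
uniformly random strategies $a,b\in\{\pm1\}^P$. Let $x_t^\mu$ be the
sum of the outcomes of all turns before $t$ with history $\mu$, so
that the virtual score of $a$ is $a\cdot x_t$. An agent selects its
higher-scoring strategy, tossing a fresh coin in a tie, and predicts
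entry $\mu_t$ of that strategy. Its predictor score $S_t$ is the
number of its right predictions minus the number of wrong ones.

Each pair of agents is linked independently with probability $p=c/N$.
An agent's {\em neighborhood} consists of itself and its neighbors. It
acts on the prediction of the {\em leader}, the member with the
highest $S_t$, ties being broken afresh and uniformly. The success
rate $w$ is the expected fraction of agents in the minority, averaged
over $T$ turns. A {\em warm-up} is an initial period of $T_0$ turns in
which scores are recorded but agents act on their own predictions. We
write $\underline w(c)$ and $\overline w(c)$ for the lower and upper
limits of $w$ as $N\to\infty$, then $T\to\infty$, and then, if there
is a warm-up, $T_0\to\infty$.

We first remove $N$. Fix a string of $T$ outcomes and feed it to the
agents whatever they do. An agent's action then depends only on the
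strategies and coin tosses in its neighborhood, whose size $k$ tends
in law to $1+{\rm Poisson}(c)$. We use $\av{\cdot}$ and $\Pr$ for
averages over such a neighborhood {\em with the outcomes held fixed},
and $\E$ for averages over the outcomes. Let $B_t$ be the mean
prediction of the leader ($k=1$ during a warm-up). Two given
neighborhoods are asymptotically disjoint and independent, so
$A_t/N\to B_t$ in probability. This holds simultaneously for all $2^T$
strings, and hence for the one that occurs. Under the minority rule
that string is therefore {\em admissible}, meaning $B_to_t\leq0$ for
all $t$, with probability tending to one. Moreover
\begin{equation}
w=\frac12+\frac1{2T}\sum_{t<T}\E[B_to_t]+o(1).
\label{w}
\end{equation}

Call $\xi=(a-b)/2$ the agent's {\em type} and put $\eta=(a+b)/2$. Then
$D=|\xi|^2$, where $|\cdot|$ is the Euclidean norm. The agent selects
$\eta+\xi\sgn y$, where $y=\xi\cdot x_t$, and a coin supplies the sign
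when $y=0$. In each turn $S$ grows by the increment of
$\eta\cdot x+|y|$, unless $y$ leaves zero and the coin was wrong, in
which case it grows by 2 less. If $y$ has left zero $L_t(\xi)$ times,
we obtain the discrete Tanaka formula
\begin{equation}
S_t=\eta\cdot x_t+|\xi\cdot x_t|-R_t,\quad
\tfrac12R_t\sim{\rm Bin}\big(L_t(\xi),\tfrac12\big).
\label{score}
\end{equation}
Given the types, the $R_t$ of different agents are independent of each
other and of the $\eta$'s. Agents with $D=0$ have $R_t=0$. For an
agent with $D\geq1$ and any $r$,
\begin{equation}
\Pr(R_t=r\,|\,\xi)\leq\Lambda_t^{-1/2},\quad
\Lambda_t=1+\min_{\xi'\neq0}L_t(\xi').
\label{atom}
\end{equation}

We also need a symmetry. For the leader $l$,
\begin{equation}
x_t^\mu\av{\eta_l^\mu}\geq0,\qquad
\av{\eta_l^\mu}=0\ \ \text{if } x_t^\mu=0.
\label{sym}
\end{equation}
Indeed, reversing $\eta^\mu$ for all members preserves their joint
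law, their types and their $R_t$. It lowers each score by
$2\eta^\mu x_t^\mu$. If $l'$ leads after the reversal, comparing $l$
with $l'$ before and after gives
$x_t^\mu(\eta_l^\mu-\eta_{l'}^\mu)\geq0$, and $l'=l$ if $x_t^\mu=0$.
Since $-\eta_{l'}^\mu$ has the law of $\eta_l^\mu$, Eq.~(\ref{sym})
follows. The argument also applies given the types, and to the leader
among the $D=0$ members.

Consider now the unconnected game. Suppose that $x\in\{0,\pm1\}^P$ has
$\kappa$ nonzero entries, including that of the current history $\mu$.
By symmetry among these entries,
\begin{equation}
x^\mu B_t=\frac{\av{|\xi\cdot x|}}{\kappa}
=4^{-\kappa}\binom{2\kappa}{\kappa}\equiv g_\kappa
\geq g_P\geq\frac1{2\sqrt P}.
\label{g}
\end{equation}
Admissible strings are therefore {\em anti-persistent}: $o_t=-x^\mu$
whenever $x^\mu\neq0$, so $x$ stays in $\{0,\pm1\}^P$. This much is
known from the full-strategy MG \cite{acosta}. We claim that for any
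$\epsilon>0$, any sufficiently late $t_0$ and then all large $N$,
\begin{equation}
x_{t_0}\in\{0,\pm1\}^P\quad\text{and}\quad\Lambda_{t_0}\geq1/\epsilon
\label{mature}
\end{equation}
with probability at least $1-\epsilon$.

When $x^\mu=0$, $A_t$ is the sum of the coins of the undecided agents
and of $H(x,\mu)=\sum_i[\eta_i^\mu+\xi_i^\mu\sgn(\xi_i\cdot x)]$, with
$\sgn0=0$. Each of the finitely many $H(x,\mu)$ has mean zero and
variance at most $N$. Hence, with probability at least $1-\epsilon/2$,
all of them are $O(\sqrt N)$ and, for each $\mu$, at least $2^{-P-1}N$
agents have strategies differing only at $\mu$. Those agents are
undecided. By the central limit theorem, each outcome at such a turn
has conditional probability at least some $q(m,\epsilon)>0$.

Next, every anti-persistent string can be continued anti-persistently
to $x=0$. Take $n$ large. Extend the list of exits taken so far from
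each vertex of the de Bruijn graph to $n$ pairs of opposite exits.
Order the last pairs so that the final exits from the vertices other
than $\mu_0$ form a tree directed towards $\mu_0$. In a digraph with
equal in- and out-degrees, a walk from the root which follows such
lists uses every edge \cite{best}, so it ends at $x=0$. A second such
circuit visits every history and thus increases every $L_t(\xi)$.
There are finitely many states $(x,\mu)$, so $\Lambda_t$ increases
within a bounded time with conditional probability bounded below. This
proves Eq.~(\ref{mature}), which we use with $t_0=T_0$.

For $m=1$, Eq.~(\ref{mature}) also holds in the connected game, for
any $c>0$ and without warm-up. Write $x=(x^-,x^+)$. If
$x\in\{0,\pm1\}^2$ and $x^\mu\neq0$, then
$x^\mu\xi^\mu\sgn(\xi\cdot x)\geq0$ for every type, with strict
inequality for some isolated agents. By Eq.~(\ref{sym}), admissible
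strings are again anti-persistent. Both histories therefore recur
forever, with $x^+\leq0$ at history $-$ and $x^-\geq0$ at history $+$.
It follows that $x^-$, $x^+$ and $x^-+x^+$ all leave zero infinitely
often.

Suppose that $x^--x^+$ eventually avoids zero on some infinite
admissible string. At all late turns with history $-$ and $x^-=0$ we
must then have $x^+=-1$ and $o_t=+1$. At these turns
\[
B_t=\Pr[\xi_l=\pm(1,-1)]-\Pr[\xi_l=\pm(1,1)].
\]
Now $R_t$ stays bounded for agents of the first kind and diverges in
probability for all others with $D\geq1$. In the limit, the first kind
leads whenever it is present and no $D=0$ agent is. The second kind
can lead only if both of these are absent. The two kinds are equally
common, so $\liminf B_t$ is at least the probability that both kinds
are present and no $D=0$ agent is. This is positive, contradicting
admissibility. Hence $\Lambda_t\to\infty$ on every infinite admissible
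string, and uniformly so by K\"onig's lemma.

We now turn to the network for general $m$. Let $K$ be the number of
members with $D=0$, and $D_*$ the smallest $D$ in the neighborhood.
Thus $K$ is the sum of independent ${\rm Poisson}(\lambda)$ and
${\rm Bernoulli}(2^{-P})$ variables, where $\lambda=2^{-P}c$. Define a
{\em reference group} as follows. If $K\geq1$ it consists of the $D=0$
members. Otherwise it is a single member with $D=D_*$, chosen at
random once and for all. Let $B_t^*$ be the mean prediction of its
highest-scoring member. For every string and $T_0\leq t_0<T$,
\begin{equation}
\sum_{t=t_0}^{T-1}(B_t-B_t^*)o_t\geq
-2t_0-(1+c)^2\sum_{t=t_0}^{T-1}\Lambda_t^{-1/2}.
\label{compare}
\end{equation}

The proof adapts a principle of online learning: following the leader
is costly only when the leader changes, and random perturbations make
changes rare \cite{online}. Here the agents' own coins supply the
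perturbation. Let $Z_t$ be the top score in the neighborhood. The
leader at turn $t$ gains $Z_{t+1}-Z_t-\gamma_t$, where
$\gamma_t\in\{0,2\}$ is the amount by which it is overtaken. Define
$Z_t^*$ and $\gamma_t^*$ within the reference group, breaking ties by
the same random order. All scores have the same parity, so only a
member tied with the leader can overtake it. If no member with
$D\geq1$ is tied with another member, then either $\gamma_t=0$, or all
the top scorers have $D=0$ and $\gamma_t=\gamma_t^*$. By
Eq.~(\ref{atom}), the remaining case has probability at most
$\av{k(k-1)/2}\Lambda_t^{-1/2}\leq\frac12(1+c)^2\Lambda_t^{-1/2}$.
Summing over $t$, with $Z_T\geq Z_T^*$ and
$Z_{t_0}-Z_{t_0}^*\leq2t_0$, gives Eq.~(\ref{compare}).

The loss of the reference group can also be bounded for every string.
If $K=0$, Eq.~(\ref{score}) bounds its mean loss by the mean of
$L_T(\xi)$. The parity of $y$ changes at each visit to the support of
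$\xi$, so $n$ visits give $L_T\leq(n+1)/2$. Given $D_*$ the support is
uniformly distributed, so $n$ has mean $TD_*/P$. Given $K\geq1$, the
mean prediction has the sign of $x_t^{\mu_t}$ or vanishes, by
Eq.~(\ref{sym}). Its modulus is at most $1-2^{1-K}$, because the group
is unanimous for each action with probability $2^{-K}$. It therefore
loses only when $\sum_\mu|x^\mu|$ decreases, which happens in at most
$T/2$ turns. Hence $-\sum_{t<T}B_t^*o_t\leq TU+\frac12$, where
\begin{equation}
U(c)=\frac{\av{D_*}}{2P}+\frac12\av{(1-2^{1-K})_+}.
\label{U}
\end{equation}
Together with Eqs.~(\ref{w}), (\ref{mature}) and (\ref{compare}), this
gives $\underline w\geq(1-U)/2$.

Both terms of $U$ are explicit. With $u=e^{-\lambda/2}$ and
$F_d=2^{-P}\sum_{j\leq d}\binom Pj$,
\begin{align*}
\av{D_*}&=\sum_{d=0}^{P-1}(1-F_d)e^{-cF_d},\\
\av{(1-2^{1-K})_+}&=(1-u)^2+2^{-P}u(1-u).
\end{align*}
Take $\lambda=P^{-1/2}$. For $m=1$ we find $U<0.171$, while
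$g_P/2=0.1875$. For $m=2$ we find $U<0.109$, while $g_P/2>0.136$. For
$P\geq8$ the first average is at most
$e^{-\lambda}+e^{-\sqrt P}+Pe^{-P^{3/2}/2}\leq1$, and the second is at
most $\lambda^2/4+2^{-P-1}\lambda\leq1/(3P)$. So
$U\leq2/(3P)<1/(4\sqrt P)$. In all cases $U\leq2/(3P)$ and $U<g_P/2$.

It remains to bound $w$ from above at both ends. Let $t\geq t_0$,
$x\in\{0,\pm1\}^P$ and $x^\mu\neq0$. Except with probability
$\delta=(1+c)(P+1)\Lambda_{t_0}^{-1/2}$, every member with $D\geq1$
has $R_t>2P$ and so ranks below every $D=0$ member. We split
$x^\mu B_t$ according to the neighborhood. Isolated agents contribute
$g_\kappa$. A single $D=0$ member contributes zero. The best of
$K\geq2$ such members contributes
$\av{\max_ia_i\cdot x}/\kappa\geq g_\kappa$. Thus
$x^\mu B_t\geq\beta-2\delta$, with
\[
\beta=[e^{-c}+\Pr(K\geq2)]\,g_P-\Pr(K=0,\,k\geq2).
\]
If $\beta>2\delta$, anti-persistence continues forever and half of the
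turns have $x^\mu\neq0$. Hence $\overline w\leq\frac12-\beta/4$
whenever $\beta>0$. As $c\to0$, $\beta\to g_P$. If $\lambda\geq m+3$,
then $\beta\geq0.9g_P-e^{-\lambda}\geq0.8g_P$. As $c\to\infty$, some
$D=0$ member agrees with $x$ on its whole support with probability
tending to one. We may then replace $\beta$ by $1-o(1)$, while
$U\to\frac12$. We have proved our first main result.

\smallskip
\noindent{\bf Theorem 1.} {\em Consider the minority rule, either for
any $m\geq1$ with a warm-up, or for $m=1$ without one.

(a) $\underline w(c)\geq[1-U(c)]/2$ for all $c>0$. At
$c_m=2^P/\sqrt P$,
\[
\underline w(c_m)\geq\frac12-\frac1{3P}\quad\text{and}\quad
\underline w(c_m)>\frac12-\frac{g_P}4.
\]

(b) Both $\overline w(0)$ and $\limsup_{c\to0}\overline w(c)$ are at
most $\frac12-g_P/4\leq\frac12-1/(8\sqrt P)$.

(c) $\overline w(c)\leq\frac12-g_P/5$ for $c\geq(m+3)2^P$, and
$\underline w(c),\overline w(c)\to\frac14$ as $c\to\infty$.

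In particular, the population does strictly better at $c_m$ than at
every sufficiently small and every sufficiently large mean degree.}
\smallskip

To exclude equally good performance at intermediate $c$ we need the
distribution of $x$. This becomes accessible when the resource level
fluctuates strongly. Consider the {\em noisy rule}
$o_t=-\sgn(A_t-Y_t)$, with $Y_t$ independent and uniform on
$[-N/\theta,N/\theta]$ and $0<\theta<1$. Histories are still real, and
there is no warm-up. Define the fluctuation per agent by
$\sigma^2=T^{-1}\sum_{t<T}\E(A_t/N)^2$, averaging over all randomness.
Let $\underline\sigma(c)$ and $\overline\sigma(c)$ be its lower and
upper limits as $N\to\infty$, then $T\to\infty$, then $\theta\to0$.

After the first limit the outcomes obey
$\E[o_t|\text{past}]=-\theta B_t$, and $A_t/N$ becomes $B_t$. Let
$V_t\in[-1,1]^P$ be the mean of the strategy selected by the leader,
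so that $B_t=V_t^{\mu_t}$. Constants $C$ depend only on $m$ and $c$.
We proceed in five steps.

(i) {\em The vector $V_t$ seldom changes.} If the outcomes from turn
$t$ onwards are fair coins (expectation $\E_0$), then for any past
\begin{equation}
\sum_{s=t}^{t+W-1}\E_0|V_{s+1}-V_s|\leq C\sqrt W.
\label{slow}
\end{equation}
To see this, fix a neighborhood. The processes $y_i$ and $(S_i-S_j)/2$
are integer martingales with steps $0,\pm1$. For such a martingale
$X$, the expected number of departures from zero in $n$ turns is
$\E_0|X_n|-|X_0|\leq\sqrt n$. Call a turn {\em critical} if $y_i=0$
for a member with $D\geq1$, or if two members with equal scores select
different strategies. Any given history appears $m$ turns later with
probability $2^{-m}$. In the first case, reaching the support of
$\xi_i$ forces a departure. In the second, reaching a history where
the two strategies differ forces a departure, unless the first case
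arises on the way.

A critical turn $s$ is thus followed by a departure in $[s,s+2m]$ with
conditional probability at least $4^{-m}$. So $[t,t+W]$ contains at
most $Ck^2\sqrt W$ critical turns on average. If neither $s$ nor $s+1$
is critical, the leading strategy is the same at both, since these
martingales cannot change sign without vanishing. Averaging over
neighborhoods gives Eq.~(\ref{slow}).

(ii) {\em The scores are confined.} Khinchin's inequality
\cite{szarek} states that the $L^1$ norm of a weighted sum of fair
signs is at least $1/\sqrt2$ times its $L^2$ norm. Thus
$\av{|\xi\cdot x|}\geq|x|/2$ for a random type. Using Eq.~(\ref{sym})
and keeping only the isolated agents,
\[
x_t\cdot V_t=\av{\eta_l\cdot x_t+|\xi_l\cdot x_t|}\geq e^{-c}|x_t|/2.
\]
The conditional mean of $|x_{s+1}|^2-|x_s|^2$ is
$1-2\theta x_s^{\mu_s}V_s^{\mu_s}$. In the sum of
$x_s^{\mu_s}V_s^{\mu_s}$ over $t\leq s<t+W$ we make three
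replacements. Changing $x_s$ to $x_t$ costs $W^2$. Passing to fair
outcomes costs $2\theta W^2|x_t|$. Dropping the first $m$ terms and
changing $V_s$ to $V_{s-m}$ costs $C\sqrt W|x_t|$, by
Eq.~(\ref{slow}). Under $\E_0$, $\mu_s$ is uniform and independent of
$V_{s-m}$. The sum therefore has conditional mean at least
\[
\big[e^{-c}W/(2P)-C\sqrt W-2\theta W^2\big]|x_t|-CW^2.
\]
Fixing $W$ large, we obtain for all small $\theta$
\begin{equation}
\E\big[|x_{t+W}|^2\,\big|\,\text{past}\big]\leq
|x_t|^2+C-2\theta|x_t|.
\label{drift}
\end{equation}

It follows that $\E|x_T|^2\leq CT$, that
$T^{-1}\sum_{t<T}\theta\E|x_t|\leq C$, and that $x$ almost surely
visits a fixed finite set infinitely often. From any state, some
finite string makes a given $\xi\cdot x$ with $\xi\neq0$ leave zero.
This is because, under fair outcomes, $\xi\cdot x$ is a time-changed
simple random walk. Each outcome has probability at least
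$(1-\theta)/2$, so $\Lambda_t\to\infty$ almost surely by the
conditional Borel--Cantelli lemma.

(iii) {\em The mean action is the gradient of a norm.} Let
$\pi_t(\xi)$ be the probability that $K=0$ and that the member with
the smallest $R_t$ (ties broken at random) has type $\xi$. Define
\begin{equation}
\psi_\pi(z)=\psi_0(z)+\sum_{\xi\neq0}\pi(\xi)\,|\xi\cdot z|,
\label{psi}
\end{equation}
where $\psi_0(z)$ is the mean of $\max_ia_i\cdot z$ over the $D=0$
members, counted as zero if $K=0$. Similarly let $\Phi_0(z)$ be the
mean of the maximizing $a_i$, and put
$\Phi_\pi(z)=\Phi_0(z)+\sum\pi(\xi)\,\xi\sgn(\xi\cdot z)$. This field
is bounded and scale invariant. Off the hyperplanes $\xi\cdot z=0$ it
is continuous and equals $\nabla\psi_\pi$.

By Eq.~(\ref{score}), two members are ranked by their $R_t$ unless
these differ by at most $2\sqrt P|x_t|$. Also, each $R_t$ changes by
at most 2 per turn. Equation (\ref{atom}) therefore gives
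\begin{equation}
|V_t-\Phi_{\pi_t}(x_t)|+|\pi_{t+1}-\pi_t|\leq
C\min\Big(1,\frac{1+|x_t|}{\sqrt{\Lambda_t}}\Big).
\label{error}
\end{equation}
By step (ii), the expected time average of the right side tends to
zero as $T\to\infty$. Every $\pi_t$, and hence every limit of them,
satisfies
\begin{equation}
\psi_\pi(z)\geq e^{-c}|z|/2,\qquad
\sum_\xi\pi(\xi)|\xi|\geq\av{\sqrt{D_*}}.
\label{pi}
\end{equation}

(iv) {\em The limit distribution is a mixture of Gibbs measures.}
Choose $\theta_n\to0$ and $T_n$ along which $\sigma$ tends to
$\underline\sigma$, or to $\overline\sigma$. We may take $T_n$ so
large that $\theta_n^2T_n\to\infty$ and the averaged right side of
Eq.~(\ref{error}) is $o(\theta_n^2)$. Let $Q_n$ be the law of
$(\pi,z,\mu)=(\pi_t,\theta_nx_t,\mu_t)$ for a uniform $t<T_n$. These
laws are tight by step (ii), so a subsequence has a limit $Q$. Given
the past at turn $t-m$, the law of $\mu_t$ is within $m\theta_n$ of
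uniform, while $(\pi,z)$ changes by $o(1)$ in $m$ turns. Under $Q$,
therefore, $\mu$ is uniform and independent of $(\pi,z)$.

For smooth $h$ and smooth compactly supported $f$, summing the
expected increments of $h(\pi_t)f(\theta_nx_t)$ and dividing by
$\theta_n^2T_n$ gives
\begin{equation}
\int h(\pi)\big[\tfrac12\partial_\mu^2f
-\Phi_\pi^\mu\,\partial_\mu f\big]\,dQ_n\to0.
\label{FP}
\end{equation}
Since $\E|x_T|\leq C\sqrt T$, this also holds for $h=1$ and
$f=\sqrt{\epsilon^2+(\xi\cdot z)^2}$. That choice yields
$Q(\xi\cdot z=0)\leq C\epsilon$ for $\xi\neq0$, so $Q$ does not charge
the hyperplanes. We can thus pass to the limit in Eq.~(\ref{FP}). For
almost every $\pi$, the conditional law $\rho_\pi$ of $z$ satisfies
$\int(\frac12\Delta f-\nabla\psi_\pi\cdot\nabla f)\,d\rho_\pi=0$ for
all test functions $f$. A stationary Fokker--Planck equation with
constant diffusion and bounded measurable drift has at most one
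probability solution \cite{bkrs}. Hence
\begin{equation}
\rho_\pi\propto e^{-2\psi_\pi},\qquad
\lim\sigma^2=\frac1P\int J(\pi)\,dQ,
\label{gibbs}
\end{equation}
where $J(\pi)=\int|\nabla\psi_\pi|^2d\rho_\pi$.

(v) {\em The fluctuation can be bounded without knowing $\pi$.} Let
$\varphi_\xi$ be the density of $\xi\cdot z$ under $\rho_\pi$, and put
$r_\xi=\int|\xi\cdot z|\,d\rho_\pi$. Marginals of log-concave
densities are log-concave \cite{prekopa}. So the even density
$\varphi_\xi$ peaks at zero, which forces
$\varphi_\xi(0)\geq1/(4r_\xi)$. Integration by parts gives
$\int\psi_\pi\,d\rho_\pi=\int z\cdot\nabla\psi_\pi\,d\rho_\pi=P/2$,
and hence $\sum\pi(\xi)r_\xi\leq P/2$. It also gives
$J=\frac12\int\Delta\psi_\pi\,d\rho_\pi$, where $\Delta\psi_0\geq0$
and $\Delta|\xi\cdot z|=2|\xi|^2\delta(\xi\cdot z)$ as measures. By
the Cauchy--Schwarz inequality and Eq.~(\ref{pi}),
\[
J\geq\sum_\xi\frac{\pi(\xi)|\xi|^2}{4r_\xi}
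\geq\frac{\big(\sum\pi(\xi)|\xi|\big)^2}{4\sum\pi(\xi)r_\xi}
\geq\frac{\av{\sqrt{D_*}}^2}{2P}.
\]
In addition,
$|\nabla\psi_\pi(z)|\geq\psi_0(z)/|z|\geq\frac12\Pr(K\geq2)$ by
Khinchin's inequality.

For the upper bound, take the expectation of Eq.~(\ref{compare}) with
$t_0=0$. This gives $\sum\E B_t^2\leq\sum\E B_tB_t^*+o(T_n)$, so
$\lim\sigma^2$ is at most the limiting mean of $(B_t^*)^2$. Now
$B_t^*=\Phi_{\pi^*}^{\mu_t}(x_t)$, where $\pi^*(\xi)$ is the
probability that $K=0$ and the reference member has type $\xi$. Since
$\mu$ is uniform and independent of $z$ under $Q$,
\[
\sqrt P\,\lim\sigma\leq\sup|\nabla\psi_{\pi^*}|
\leq\max_{|z|=1}\psi_{\pi^*}(z).
\]
For $|z|=1$, the maximum of $K$ sums $a_i\cdot z$ has mean at most
$\sqrt{2\ln K}$, and a random type with given $D$ has
$\av{(\xi\cdot z)^2}=D/P$. This proves our second main result.

\smallskip
\noindent{\bf Theorem 2.} {\em For the noisy rule in the limit
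$\theta\to0$, and for all $m\geq1$ and $c\geq0$,
\begin{align}
\underline\sigma(c)&\geq\max\Big\{\frac{\av{\sqrt{D_*}}}{\sqrt2\,P},\,
\frac{\Pr(K\geq2)}{2\sqrt P}\Big\},\label{low}\\
\overline\sigma(c)&\leq\frac{\av{\sqrt{D_*}}}{P}
+\frac{\av{\sqrt{2\ln\max(K,1)}}}{\sqrt P}.\label{up}
\end{align}
Consequently, as $m\to\infty$:

(a) The infima over $c$ of $\underline\sigma$ and $\overline\sigma$
lie between $[1-o(1)]/(\sqrt2P)$ and $[1+o(1)]/P$. The upper value is
achieved at $c_m$.

(b) Every $c$ with $\underline\sigma(c)\leq1.1/P$, and so every
optimal $c$, satisfies
\[
\frac{2^P}{5P^2}\leq c\leq\frac{3\cdot2^P}{P^{1/4}}.
\]

(c) For fixed $\alpha<1$ and $0\leq c\leq2^{\alpha P}$, both
$\underline\sigma$ and $\overline\sigma$ are of order $P^{-1/2}$.}
\smallskip

The consequences are read off as follows. At $c_m$ we have
$\av{\sqrt{D_*}}\leq\av{D_*}\leq1$, and the second average in
Eq.~(\ref{up}) is at most $\av{K(K-1)}=O(1/P)$. If
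$\underline\sigma\leq1.1/P$, then $\Pr(K\geq2)\leq2.2/\sqrt P$, so
$\lambda\leq3P^{-1/4}$. This gives
$\av{\sqrt{D_*}}\geq\Pr(K=0)\to1$, completing (a). Moreover
\[
(1-F_2)e^{-cF_2}=\Pr(D_*\geq3)\leq1.1\sqrt{2/3}<0.9,
\]
and $F_2\sim2^{-P-1}P^2$, which gives (b). For (c),
$\Pr(D_*\leq\epsilon P)\leq(1+c)F_{\lfloor\epsilon P\rfloor}\to0$ when
$\epsilon=\epsilon(\alpha)$ is small.

The two terms in Eqs.~(\ref{U}) and (\ref{up}) separate the competing
effects. Links help by leading to agents of small $D$, as proposed in
Ref.~\cite{lo}. They do harm once a neighborhood contains {\em two}
agents with $D=0$, whose scores are never driven apart by coin tosses.
Such agents form a fraction $2^{-P}$ of the population, which explains
the doubly exponential scale. The optimum does not require an Eulerian
trail, since it survives in Theorem 2, where each outcome is nearly a
fair coin. For $m=1,2,3,4$ the degree $c_m$ is about $2.8$, $8$, $91$
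and $16384$, while Ref.~\cite{anghel} reports an optimum of $10$--$20$
at $m=2$ and $N=101$. These values suggest why a population of that
size benefits only at very short memory. For the noiseless rule two
questions remain open: whether the warm-up can be dropped for
$m\geq2$, and whether a degree much smaller than $c_m$ can do as well.

Finally, the proof shows how to remove the harmful term. Keep the
minority rule, use no warm-up, and give each predictor an independent
initial score uniform on $\{2,4,\dots,2M\}$. This is Hannan's
perturbation \cite{online}, and it resembles the initial bias of
{\em strategy} scores which is known to calm the MG \cite{heimel}. Any
two members are now tied with probability at most $1/M$. The proof of
Eq.~(\ref{compare}) then applies with a single reference member of
smallest $D$, even when $K\geq1$, and with a boundary term $2M$. Since
$\av{D_*}\leq Pe^{-\lambda}$, we obtain for every $m$ and $c$
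\[
\underline w(c)\geq\frac12-\frac14e^{-c/2^P}-\frac{(1+c)^2}{2M}.
\]
Letting $M\to\infty$ and then $c\to\infty$, the success rate tends to
its largest possible value $1/2$, instead of the value $1/4$ in
Theorem 1(c).

\end{document}
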